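# Separating the Outer and Inner Query Complexities of Stochastic Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex objective $\frac1n\sum_{i=1}^nF_i(\frac1m\sum_{j=1}^mG_j(x))+R(x)$ with smooth, possibly non-convex components. Liu, Liu and Tao proved linear convergence for this problem, and later work improved the rate in terms of $m+n$ and a single condition number. We determine, up to logarithmic factors, how many queries each of the two levels needs under mean-square smoothness. With an outer condition number $\kappa_F$ and an inner one $\kappa_G$, the answers are

$$n+n^{3/4}\sqrt{\kappa_F}\qquad\text{and}\qquad m+m^{3/4}\sqrt{\kappa_G}+\min\big\{m^{3/4}\sqrt{\kappa_F},\ m^{7/8}(\kappa_F\kappa_G)^{1/4}\big\}.$$

One algorithm attains both counts, and the lower bounds hold for all randomized algorithms. The last term is a cost of the composition itself. It is unavoidable, but it is paid only during an initial phase.

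## 1 Introduction

Policy evaluation in reinforcement learning and mean-variance optimization in risk-averse learning both lead to the composition problem

$$\min_{x\in\mathbb R^N}\Big\{P(x)=\frac1n\sum_{i=1}^nF_i\Big(\frac1m\sum_{j=1}^mG_j(x)\Big)+R(x)\Big\},\tag{1}$$

where $F_i:\mathbb R^M\to\mathbb R$ and $G_j:\mathbb R^N\to\mathbb R^M$ are smooth and $R$ is convex. Write $F=\frac1n\sum_iF_i$ for the outer function, $G=\frac1m\sum_jG_j$ for the inner function, and $f=F\circ G$.

Liu, Liu and Tao [1, Theorems 1 and 3] prove linear convergence when $P$ is $\lambda$-strongly convex, without convexity of the $F_i$. They assume that each $\nabla F_i$ is bounded by $B_F$ and $L_F$-Lipschitz, and that each Jacobian $\partial G_j$ is bounded by $B_G$ and $L_G$-Lipschitz. These constants define two condition numbers,

$$\kappa_F=B_G^2L_F/\lambda,\qquad \kappa_G=B_FL_G/\lambda .$$

The best rates available for (1) are expressed through $m+n$ and $\kappa=\kappa_F+\kappa_G$. Yet the two levels can differ greatly in size, in curvature and in the price of a query. One might hope that each level pays only what it would pay as a single finite sum, namely

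$$\mathcal Q_F=n+n^{3/4}\sqrt{\kappa_F},\qquad \mathcal Q_G=m+m^{3/4}\sqrt{\kappa_G}.$$

We show that this is true of the outer level and false of the inner level. The extra inner cost is

$$\Gamma=\min\big\{m^{3/4}\sqrt{\kappa_F},\ m^{7/8}(\kappa_F\kappa_G)^{1/4}\big\}.$$

There are three contributions.

- Under weaker assumptions than those of [1], we give a method that halves its error bound with $\tilde O(\mathcal Q_F)$ outer and $\tilde O(\mathcal Q_G+\Gamma)$ inner queries (Theorem 1). The bounds do not depend on the dimensions.
- We show that $\Gamma$ need not be multiplied by $\log(1/\epsilon)$. Accuracy $\epsilon$ costs $\tilde O(\mathcal Q_F\log\frac1\epsilon)$ outer and $\tilde O(\mathcal Q_G\log\frac1\epsilon+\Gamma)$ inner queries (Theorem 2).
- We prove that every randomized algorithm needs $\Omega(\mathcal Q_F)$ outer and $\Omega(\mathcal Q_G+\Gamma)$ inner queries (Theorem 3). The term $\Gamma$ is necessary already under the assumptions of [1].

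### 1.1 Related work

Stochastic compositional gradient descent [2] converges sublinearly. For strongly convex finite sums, variance reduction gives linear rates. Omitting the factor $\log(1/\epsilon)$, the total query complexity is $O(m+n+\kappa^3)$ in [3, 4], $O(m+n+\kappa^{2.5})$ in [5], and $O(m+n+(m+n)^{2/3}\kappa)$ in [6]. Recursive estimators give $O(m+\sqrt m\,\kappa)$ for $n=1$ [7], and extend to several levels in the non-convex setting [8].

Catalyst acceleration [9] of a square-root bound of this type leads to $\tilde O(m+n+(m+n)^{3/4}\sqrt\kappa)$. We take this as the benchmark and claim no credit for it. Our total is never larger, up to logarithms, and can be polynomially smaller. For example, let $n=1$, $\kappa_G=1$ and $\kappa_F=m^{3/2}$. The benchmark is $m^{3/2}$ and $\mathcal Q_F+\mathcal Q_G$ has order $m$, while the true complexity is $\tilde\Theta(m^{5/4})$.

For a single sum of non-convex functions, the rate $n+n^{3/4}\sqrt\kappa$ is attained in [10, 11]. Matching lower bounds for linear-span methods under mean-square smoothness are in [12, 13]. Separate query counts for the two terms of a *sum* are obtained by gradient sliding [14] and by nested proximal envelopes [15]. The latter is the closest precedent for our algorithm.

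Our method uses the accelerated proximal point iteration [16], with an error analysis in the style of [17]. Its estimators are of the SARAH/SPIDER type [18, 19], with sample sizes that depend on the step length as in [20]. Subtracting a linearization of the inner map is the first-order correction used by Zhang and Xiao [21].

Finally, our lower bounds start from Nemirovski's maximum of linear functions [22], with smoothing and a norm term as in [23] and random directions as in [24]. Hiding only the next link of a chain follows [25]. Links are assigned to single components in [13], and to random components in [26]. Spreading a secret over all components is in the spirit of [27]. To our knowledge, the separation of the two levels of (1), the term $\Gamma$, and the construction that forces it are new.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{rms}_j$ for the root mean square over the index $j$. The projection onto a closed convex set $\mathcal B$ is $\Pi_{\mathcal B}$, and its convex indicator function is $\iota_{\mathcal B}$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\log(m+n+\kappa)$.

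**Definition 1.** An *outer query* $(i,y)$ returns $F_i(y)$ and $\nabla F_i(y)$. An *inner query* $(j,x)$ returns $G_j(x)$ and $\partial G_j(x)$. The function $R$ and the positive constants below are known to the algorithm.

**Assumption 1.** $R$ is closed, proper and convex, and $P$ is $\lambda$-strongly convex with minimizer $x^*$.

**Assumption 2.** For all $x,x',y,y'$,

$$\operatorname{rms}_i\|\nabla F_i(y)\|\le B_F,\qquad \operatorname{rms}_i\|\nabla F_i(y)-\nabla F_i(y')\|\le L_F\|y-y'\|,$$

$$\operatorname{rms}_j\|\partial G_j(x)\|\le B_G,\qquad \operatorname{rms}_j\|\partial G_j(x)-\partial G_j(x')\|\le L_G\|x-x'\|.$$

In [1] these bounds are required of every component. We call that stronger condition the *componentwise* form of Assumption 2. Put

$$B=B_FB_G,\qquad \ell_F=B_G^2L_F,\qquad \ell_G=B_FL_G,\qquad L=\ell_F+\ell_G .$$

Then $\nabla f$ is bounded by $B$ and is $L$-Lipschitz. The function $R=P-f$ is coercive, so it has a minimizer $x_R$. Since $\nabla f(x_R)\in\partial P(x_R)$, we have $\|x_R-x^*\|\le B/\lambda$. Accordingly, we call $x$ an *$\epsilon$-solution* if $\|x-x^*\|\le\epsilon B/\lambda$.

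## 3 The nested proximal method for stochastic composition

Fix moduli $\lambda=\mu_0\le\mu_1\le\mu_2\le\mu_3$. A call $\mathrm{Stage}_i(\psi,x,r)$ has *level* $i$ and *radius* $r$. It receives a convex $\psi$ for which $f+\psi$ is $\mu_i$-strongly convex, with minimizer $x_\psi$. Its task is to reduce the expected distance to $x_\psi$ from $r$ to $r/2$.

**Algorithm 1: $\mathrm{Stage}_i(\psi,x,r)$ for $i=0,1,2$.**

1. Set $K=K_i:=\lceil12\sqrt{\mu_{i+1}/\mu_i}\rceil$ and $x_0=z_0=x$.
2. For $k=0,\dots,K-1$:
   - Set $\theta_k=\frac2{k+2}$, $\ y_k=(1-\theta_k)x_k+\theta_kz_k$ and $\psi_k=\psi+\frac{\mu_{i+1}}2\|\cdot-y_k\|^2$.
   - Set $x'=y_k$ and $r'=\frac{8r}{k+2}$.
   - While $r'>r/K^2$, set $x'\leftarrow\mathrm{Stage}_{i+1}(\psi_k,x',r')$ and then $r'\leftarrow r'/2$.
   - Set $x_{k+1}=x'$ and $z_{k+1}=z_k+(x_{k+1}-y_k)/\theta_k$.
3. Return $x_K$.

Given $x^0$ and $r_0>0$ with $\|x^0-x^*\|\le r_0$, the method performs the *rounds*

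$$x^{s+1}=\mathrm{Stage}_0(R,x^s,2^{-s}r_0),\qquad s=0,1,\dots$$

On entry, a call may add to $\psi$ the indicator of a ball containing $x_\psi$. This does not change $x_\psi$. At levels $i\ge1$, the function $\psi$ is itself $\mu_i$-strongly convex.

Calls of level 3 are *leaves* and are defined in Section 4. The tree of calls and all radii are deterministic. Number the leaves $t=1,2,\dots$ in order of execution. Let $r_t$, $x_t^-$, $x_t^+$ and $x_t^*$ be the radius, input, output and minimizer of leaf $t$. The leaf is *accurate* if $\mathbb E\|x_t^+-x_t^*\|\le r_t/2$.

**Lemma 1.** *If all leaves before $t$ are accurate, then $\mathbb E\|x_t^--x_t^*\|\le r_t$ and, for $t\ge2$, $\mathbb E\|x_t^--x_{t-1}^+\|\le r_t$. If all leaves are accurate, then $\mathbb E\|x^s-x^*\|\le2^{-s}r_0$ for all $s$.*

The radii of the children of a call add up to at most $16r\ln(K+1)$. So the path traced inside a call is longer than $r$ only by logarithmic factors, however many steps it has. We now design estimators whose cost depends only on this length.

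## 4 The nested and variance-reduced method for stochastic composition optimization

Let $\Lambda=(16\ln(14\sqrt{1+\kappa}))^2$ and $A=448\cdot169^2\Lambda$. The constants are not optimized. Define

$$\tau=\min\Big\{\frac{\ell_F}{\sqrt m},\ \frac{\sqrt{\ell_F\ell_G}}{m^{1/4}}\Big\},\qquad\text{so that}\qquad \Gamma=m\sqrt{\tau/\lambda},$$

$$\mu_F=A\Big(\lambda+\frac{\ell_F}{\sqrt n}\Big),\qquad \mu_G=A\Big(\lambda+\frac{\ell_G}{\sqrt m}+\tau\Big),\qquad \mu_3=A(\lambda+L).\tag{2}$$

Let $\mu_1\le\mu_2$ be $\mu_F$ and $\mu_G$ in increasing order, with a tie broken arbitrarily. A call at the level of $\mu_F$ is an *outer epoch*, and a call at the level of $\mu_G$ is an *inner epoch*. We identify an epoch $E$ with its interval of leaves and put $D_E=\sum_{t\in E}r_t$. Any two epochs are nested or disjoint.

### 4.1 Estimating $G$ and the gradient along the path

A *tracker* estimates the mean $\bar a_t$ of vectors $a_{t,1},\dots,a_{t,J}$ during one epoch. It uses a budget $\Delta>0$ and known bounds $d_t\ge\operatorname{rms}_j\|a_{t,j}-a_{t-1,j}\|$. At the first leaf it computes $\hat a_t=\bar a_t$ exactly. At each later leaf it puts every index into a set $\mathcal S_t$ independently with probability $p_t=\min\{1,d_t/\Delta\}$, and sets

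$$\hat a_t=\hat a_{t-1}+\frac1{Jp_t}\sum_{j\in\mathcal S_t}(a_{t,j}-a_{t-1,j}).\tag{3}$$

If $d_t=0$, the estimate is unchanged.

On entry to an inner epoch, let $\mathcal B$ be the ball with center and radius

$$\tilde x=\arg\min\psi,\qquad \varrho=B/\mu_G,\tag{4}$$

and add $\iota_{\mathcal B}$ to $\psi$. The ball contains $x_\psi$, because $-\nabla f(x_\psi)\in\partial\psi(x_\psi)$ and $\psi$ is $\mu_G$-strongly convex. Compute $\partial G(\tilde x)$ and define

$$H_j(x)=G_j(x)-\partial G_j(\tilde x)x,\qquad H=\frac1m\sum_jH_j,\qquad \beta=\min\{2B_G,\ L_G\varrho\}.$$

On $\mathcal B$ we have $\operatorname{rms}_j\|\partial H_j\|\le\beta$. We use three trackers. In the table, $I$ and $O$ are the current inner and outer epochs, and $w_t,u_t,v_t$ are defined in Algorithm 2.

| Estimate | Epoch | Vectors | Bound $d_t$ | Budget $\Delta$ |
|---|---|---|---|---|
| $\hat H_t$ | $I$ | $H_j(w_t)$ | $\beta\lVert w_t-w_{t-1}\rVert$ | $4\beta D_I$ |
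| $\hat v_t$ | $O$ | $\nabla F_i(u_t)$ | $L_F\lVert u_t-u_{t-1}\rVert$ | $20B_GL_FD_O$ |
| $\hat q_t$ | $I$ | $\partial H_j(w_t)^{\mathsf T}v_t$ | $\ell_G\lVert w_t-w_{t-1}\rVert+\beta\lVert v_t-v_{t-1}\rVert$ | $(4\ell_G+40\beta B_GL_F)D_I$ |

**Algorithm 2: the leaf $\mathrm{Stage}_3(\psi,x_t^-,r_t)$.**

1. Set $w_t=\Pi_{\mathcal B}(x_t^-)$.
2. Update $\hat H_t$ and set $u_t=\partial G(\tilde x)w_t+\hat H_t$.
3. Update $\hat v_t$ and let $v_t$ be its projection onto $\{v:\|v\|\le B_F\}$.
4. Update $\hat q_t$ and set $g_t=\partial G(\tilde x)^{\mathsf T}v_t+\hat q_t$.
5. Return $x_t^+=\arg\min_x\{\langle g_t,x\rangle+\psi(x)\}$.

Each update uses fresh randomness. Step 5 is a proximal step for $R$ on a ball and needs no queries. The estimate $g_t$ is biased, but its error splits into an outer and an inner part.

**Lemma 2.** *If all leaves before $t$ are accurate, then*

$$\mathbb E\|g_t-\nabla f(w_t)\|\le\frac{20\ell_F}{\sqrt n}D_O+\frac{4\ell_G+44\beta B_GL_F}{\sqrt m}D_I .$$

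*If all leaves are accurate, each outer epoch uses at most $3n$ outer queries and each inner epoch uses at most $8m$ inner queries, in expectation.*

#### 4.1.1 Convergence analysis

**Theorem 1.** *Under Assumptions 1 and 2, the method with parameters (2) and (4) satisfies*

$$\mathbb E\|x^s-x^*\|\le2^{-s}r_0\qquad\text{for all }s\ge0.$$

*In expectation, each round uses $O(\mathcal Q_F\log^3(2+\kappa))$ outer queries and $O((\mathcal Q_G+\Gamma)\log^3(2+\kappa))$ inner queries.*

**Remark 1.** No convexity of $F_i$, $F$ or $F_i\circ G$ is needed. To bound the squared distance, as in [1], project $x^s$ onto the ball of radius $r_0$ around $x^0$. The projected point has mean squared error at most $2^{1-s}r_0^2$.

### 4.2 Estimating $G$ from a fixed snapshot

The term $\tau$ in (2) serves only to absorb $\beta B_GL_F$ in Lemma 2. On a small enough ball this quantity is at most $\ell_G$, and $\tau$ can be dropped.

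**Algorithm 3: two phases, with inputs $\epsilon,\delta\in(0,1)$.**

1. From $x^0=x_R$ and $r_0=B/\lambda$, run $\lceil\log_2(2(1+\kappa_F)/\delta)\rceil$ rounds of the method above. Call the result $\tilde x$.
2. Let $\mathcal B_0$ be the ball with center $\tilde x$ and radius $\varrho=B/(\lambda+\ell_F)$. Replace $R$ by $R+\iota_{\mathcal B_0}$, replace $\tau$ by $0$ in (2), and use $\mathcal B_0$ in every inner epoch in place of (4).
3. From $x^0=\tilde x$ and $r_0=\varrho$, run $\lceil\log_2(2/(\epsilon\delta))\rceil$ rounds and return the result.

#### 4.2.1 Convergence analysis

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 3 returns an $\epsilon$-solution with probability at least $1-\delta$. Its expected numbers of outer and inner queries are at most $O(\log^3(2+\kappa))$ times, respectively,*

$$\mathcal Q_F\log\frac{2+\kappa}{\epsilon\delta}\qquad\text{and}\qquad \mathcal Q_G\log\frac{2+\kappa}{\epsilon\delta}+\Gamma\log\frac{2+\kappa}{\delta}.$$

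## 5 Lower bounds

In this section an algorithm may be randomized and adaptive, and may query arbitrary points.

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix $m,n\ge1$, positive constants $B_F,L_F,B_G,L_G,\lambda$, and $0<\epsilon\le1/(m+n+\kappa)$. Suppose an algorithm makes at most $q_F<\infty$ outer and $q_G<\infty$ inner queries. Suppose it returns an $\epsilon$-solution with probability at least $2/3$ on every instance, in every dimension, that satisfies Assumptions 1 and 2 with $R=\frac\lambda2\|\cdot\|^2$. Then*

$$q_F\ge c\,\mathcal Q_F\qquad\text{and}\qquad q_G\ge c\,(\mathcal Q_G+\Gamma).$$

*The bound $q_G\ge c(m+\Gamma)$ holds even if success is required only when Assumption 2 holds componentwise and every $F_i\circ G$ is convex.*

The instance that forces $\Gamma$ is a convex chain whose directions must be found one at a time. The outer function reveals the next direction only when its argument contains a certain key. This key is part of the value $G(x)$, and each $G_j$ holds a $1/m$ share of it. The required dimension is polynomial in $m$, $\kappa$ and $\log(2+q_F+q_G)$.

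**Corollary 1.** *Let $\epsilon=(m+n+\kappa)^{-a}$ for a fixed $a\ge1$. In the model of Theorem 3, the optimal outer budget is $\tilde\Theta(\mathcal Q_F)$ and the optimal inner budget is $\tilde\Theta(\mathcal Q_G+\Gamma)$. One algorithm attains both, so the optimal total is $\tilde\Theta(\mathcal Q_F+\mathcal Q_G+\Gamma)$.*

**Remark 2.** Theorem 3 does not capture the factor $\log(1/\epsilon)$. Its instances for the terms $n^{3/4}\sqrt{\kappa_F}$ and $m^{3/4}\sqrt{\kappa_G}$ satisfy Assumption 2 only in mean square. If $\kappa_G\le\kappa_F$, then $m^{3/4}\sqrt{\kappa_G}\le\Gamma$, so the inner bound is also tight under the componentwise assumption of [1].

## 6 Conclusions

We have determined the outer and inner query complexities of strongly convex finite-sum composition up to logarithmic factors, and shown that there is no trade-off between them. The outer level costs the same as a single finite sum. The inner level pays an additional term $\Gamma$ to reach a neighborhood of the solution, and then also converges at its single-level rate. The results are theoretical, and the constants and logarithmic factors leave room for improvement.

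# Appendix

## A Analysis tools

**Lemma 3.** *Let $Q$ be closed, proper and $\mu$-strongly convex with minimizer $x_Q$. Let $\gamma\ge\mu$ and $p(y)=\arg\min\{Q+\frac\gamma2\|\cdot-y\|^2\}$. Given arbitrary points $x_0,\dots,x_K$, define $\theta_k,y_k,z_k$ as in Algorithm 1, and put*

$$e_k=x_{k+1}-p(y_k),\qquad W_k=\|x_0-x_Q\|+\sum_{l<k}(l+2)\|e_l\|.$$

*Then $\|y_k-p(y_k)\|\le2\theta_kW_k$ and $\|y_k-x_k\|\le2\theta_kW_k$. If $K\ge12\sqrt{\gamma/\mu}$, then $\|x_K-x_Q\|\le W_K/4$.*

*Proof.* Define

$$\omega(x)=\min_u\Big(\tfrac2\gamma\big(Q(u)-Q(x_Q)\big)+\|u-x\|^2\Big)^{1/2}.$$

As an infimum of 1-Lipschitz functions, $\omega$ is 1-Lipschitz. We have $\omega(x_Q)=0$, and strong convexity gives $\omega(x)^2\ge\frac{\mu}{2\gamma}\|x-x_Q\|^2$.

The function $\omega^2$ is a scaled Moreau envelope. It is convex, and its gradient $2(x-p(x))$ is 2-Lipschitz. Thus $p(y)$ is a gradient step from $y$, and the descent lemma with convexity gives, for every $u$,

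$$\omega(p(y))^2+\|u-p(y)\|^2\le\omega(u)^2+\|u-y\|^2 .$$

Take $y=y_k$ and $u=(1-\theta_k)x_k+\theta_kx_Q$, and let $z^+=z_k+(p(y_k)-y_k)/\theta_k$. Using convexity of $\omega^2$ and dividing by $\theta_k^2$, we obtain

$$\theta_k^{-2}\omega(p(y_k))^2+\|z^+-x_Q\|^2\le V_k^2,\qquad V_k^2:=\frac{1-\theta_k}{\theta_k^2}\,\omega(x_k)^2+\|z_k-x_Q\|^2 .$$

Now $(1-\theta_{k+1})/\theta_{k+1}^2\le\theta_k^{-2}$ and $z_{k+1}=z^++e_k/\theta_k$. The triangle inequality in $\mathbb R^2$ therefore gives

$$V_{k+1}\le V_k+\sqrt2\,\|e_k\|/\theta_k\le V_k+(k+2)\|e_k\|.$$

Since $V_0=W_0$, we get $V_k\le W_k$.

Hence $z_k$ and $z^+$ lie within $W_k$ of $x_Q$. So does $x_k$, which is a convex combination of $z_0,\dots,z_k$. The first two claims follow from $p(y_k)-y_k=\theta_k(z^+-z_k)$ and $y_k-x_k=\theta_k(z_k-x_k)$. Finally, $V_K^2\ge\frac{K^2}4\omega(x_K)^2\ge18\|x_K-x_Q\|^2$. ∎

**Lemma 4.** *In (3), suppose $a_{s,j}$ and $d_s$ are determined before $\mathcal S_s$ is drawn, and that $\sum_s\mathbb E d_s\le\Delta$ over the updates up to time $t$. Then $\mathbb E\|\hat a_t-\bar a_t\|\le\Delta/\sqrt J$, and at most $J$ indices are sampled in expectation. Each update satisfies $\mathbb E\|\hat a_s-\hat a_{s-1}\|\le\mathbb E d_s$.*

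*Proof.* The error $\hat a_s-\bar a_s$ is a martingale that starts at zero. When $d_s>0$, its increment has conditional second moment at most

$$\frac{1-p_s}{Jp_s}\,d_s^2\le\frac{\Delta d_s}J .$$

Summing gives $\mathbb E\|\hat a_t-\bar a_t\|^2\le\Delta^2/J$. The expected number of sampled indices is $J\sum_s\mathbb Ep_s\le J$. The last claim follows from the triangle inequality in (3). ∎

## B Proofs of the upper bounds

**Proof of Lemma 1.** We show that each call is entered at expected distance at most $r$ from its minimizer, and is left at expected distance at most $r/2$. We use induction over the deterministic sequence of entries and exits, up to the entry of leaf $t$. For the last claim of the lemma the induction runs over the whole sequence.

Exits from leaves are covered by hypothesis. The entry of a round follows from the choice of $r_0$ or from the preceding exit.

Consider iteration $k$ of a call of level at most 2, and apply Lemma 3 pathwise with $Q=f+\psi$. Each earlier while loop ended with $r'\le r/K^2$, so $\mathbb E\|e_l\|\le r/K^2$ for $l<k$. Since $\sum_{l<K}(l+2)\le K^2$, we get $\mathbb EW_k\le2r$. Therefore

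$$\mathbb E\|y_k-p(y_k)\|\le\frac{8r}{k+2},\qquad \mathbb E\|y_k-x_k\|\le\frac{8r}{k+2}.\tag{5}$$

The first bound is the entry condition for the first child of iteration $k$. Each later child inherits its entry condition from the exit of its predecessor. At the exit of the call, the expected distance is at most $\mathbb EW_K/4\le r/2$. This completes the induction.

Every while loop runs at least once, and $y_0=x_0$. So between consecutive leaves the current point changes at most once, by a move from $x_k$ to $y_k$. By (5), the expected length of this move is at most the radius of the next call. The first child of a call has four times its radius, so the expected length is at most $r_t$. ∎

**Proof of Lemma 2.** The first bound $d_t$ in the table follows from $\operatorname{rms}_j\|\partial H_j\|\le\beta$ on $\mathcal B$ and Minkowski's inequality. The second is Assumption 2. The third follows from $\|v_t\|\le B_F$, since the difference of consecutive vectors is

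$$(\partial G_j(w_t)-\partial G_j(w_{t-1}))^{\mathsf T}v_t+\partial H_j(w_{t-1})^{\mathsf T}(v_t-v_{t-1}).$$

For an epoch $E$ of either kind and a sequence $a$, let $\operatorname{len}_E(a)=\sum\mathbb E\|a_s-a_{s-1}\|$, summed over $s\le t$ with $s-1,s\in E$. Let $I(s)$ and $O(s)$ be the epochs containing leaf $s$. We check the three budgets in turn.

*The inner value.* The ball used at leaf $s$ contains $x_s^*$. Hence $\|w_s-x_s^-\|$ and $\|w_s-x_s^*\|$ are both at most $\|x_s^--x_s^*\|$. Going from $w_{s-1}$ to $w_s$ through $x_{s-1}^*$, $x_{s-1}^+$ and $x_s^-$, Lemma 1 gives $\mathbb E\|w_s-w_{s-1}\|\le\frac32r_{s-1}+2r_s$. Thus

$$\operatorname{len}_E(w)\le4D_E.\tag{6}$$

The first tracker is within budget, and Lemma 4 gives, for $s\le t$,

$$\mathbb E\|u_s-G(w_s)\|\le4\beta D_{I(s)}/\sqrt m .\tag{7}$$

*The outer gradient.* If $s$ does not start an inner epoch, then $\mathbb E\|u_s-u_{s-1}\|\le(B_G+\beta)\,\mathbb E\|w_s-w_{s-1}\|$. If it does, then $u_s=G(w_s)$, and (7) with $\beta\le2B_G$ gives

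$$\mathbb E\|u_s-u_{s-1}\|\le B_G\,\mathbb E\|w_s-w_{s-1}\|+8B_GD_{I(s-1)}.$$

In this second case, $E$ contains both $s-1$ and $s$, while $I(s-1)$ does not contain $s$. Hence $I(s-1)\subset E$. These finished epochs are disjoint, so their values $D_{I(s-1)}$ sum to at most $D_E$. Consequently

$$\operatorname{len}_E(u)\le12B_GD_E+8B_GD_E=20B_GD_E .$$

The second tracker is within budget, and for $s\le t$,

$$\mathbb E\|v_s-\nabla F(u_s)\|\le\mathbb E\|\hat v_s-\nabla F(u_s)\|\le20B_GL_FD_{O(s)}/\sqrt n .\tag{8}$$

*The product.* Treat the starts of outer epochs in the same way, using (8). Since projection is nonexpansive,

$$\operatorname{len}_E(v)\le\operatorname{len}_E(\hat v)\le L_F\operatorname{len}_E(u)+20B_GL_FD_E\le40B_GL_FD_E .$$

Together with (6), this puts the third tracker within budget.

Now decompose the error as

$$\begin{aligned}g_t-\nabla f(w_t)={}&\big(\hat q_t-\partial H(w_t)^{\mathsf T}v_t\big)+\partial G(w_t)^{\mathsf T}\big(v_t-\nabla F(u_t)\big)\\&+\partial G(w_t)^{\mathsf T}\big(\nabla F(u_t)-\nabla F(G(w_t))\big).\end{aligned}$$

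Bounding the three terms by Lemma 4, (8) and (7) proves the inequality.

An outer epoch uses $n$ outer queries at its start and two per sampled index. An inner epoch uses $2m$ inner queries at its start and three per sampled index, at $w_s$, $w_{s-1}$ and $\tilde x$. Lemma 4 gives the stated costs. ∎

**Proof of Theorem 1.** We first show that

$$\beta B_GL_F/\sqrt m\le2\mu_G/A.\tag{9}$$

If $\tau=\ell_F/\sqrt m$, this follows from $\beta\le2B_G$. Otherwise $\tau^2=\ell_F\ell_G/\sqrt m$, and $\beta\le L_GB/\mu_G$ bounds the left side by $\tau^2/\mu_G\le\tau$.

A call of level $i$ and radius $r$ has the following properties, which follow directly from Algorithm 1 and $K_i\le13\sqrt{\mu_{i+1}/\mu_i}$.

- Every child has radius $r'>r/K_i^2$, so $\mu_ir\le169\,\mu_{i+1}r'$.
- The radii of its children sum to at most $\sum_{k<K_i}\frac{16r}{k+2}\le16r\ln(K_i+1)$.
- It has at most $K_i\lceil\log_2(4K_i^2)\rceil$ children.

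Since $\mu_3/\mu_1\le1+\kappa$, the second property gives $D_E\le\Lambda r_E$ for every epoch $E$ of radius $r_E$.

Assume that all leaves before $t$ are accurate. By Lemma 2, (9) and the first property,

$$\mathbb E\|g_t-\nabla f(w_t)\|\le\frac\Lambda A(20\mu_Fr_O+92\mu_Gr_I)\le\frac{112\cdot169^2\Lambda}A\,\mu_3r_t=\frac{\mu_3r_t}4 .$$

The point $x_t^*$ minimizes $\langle\nabla f(x_t^*),\cdot\rangle+\psi$, and $\psi$ is $\mu_3$-strongly convex. Hence

$$\|x_t^+-x_t^*\|\le\frac{\|g_t-\nabla f(w_t)\|+L\|w_t-x_t^*\|}{\mu_3}.$$

We have $\mu_3\ge4L$ and $\mathbb E\|w_t-x_t^*\|\le r_t$, so leaf $t$ is accurate. By induction all leaves are accurate, and Lemma 1 gives the rate.

By the third property, a round contains $O(\sqrt{\mu_i/\lambda}\,\log^2(2+\kappa))$ calls of level $i\in\{1,2\}$. Moreover,

$$n\sqrt{\mu_F/\lambda}\le\sqrt A\,\mathcal Q_F,\qquad m\sqrt{\mu_G/\lambda}\le\sqrt A\,(\mathcal Q_G+\Gamma),\qquad \sqrt A=O(\log(2+\kappa)).$$

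The query bounds now follow from Lemma 2. ∎

**Proof of Theorem 2.** By Theorem 1, the first phase ends with $\mathbb E\|\tilde x-x^*\|\le\delta\varrho/2$. Thus $x^*\in\mathcal B_0$ with probability at least $1-\delta/2$.

Condition on $\tilde x$. It is the output of a leaf, so it lies in the domain of $R$. The problem restricted to $\mathcal B_0$ therefore satisfies Assumption 1, and its minimizer is within $\varrho$ of $\tilde x$. The proof of Theorem 1 uses the choice of balls only through $x_\psi\in\mathcal B$ and (9). In the second phase the first condition is automatic. The second holds without $\tau$, because

$$\beta B_GL_F\le L_G\varrho B_GL_F=\frac{\ell_F\ell_G}{\lambda+\ell_F}\le\ell_G .$$

So Theorem 1 holds for this phase with $\Gamma$ removed. The expected distance from the output to the restricted minimizer is at most $\epsilon\delta B/(2\lambda)$. Markov's inequality and a union bound give the success probability. Adding the costs of the two phases gives the query bounds. ∎

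## C Proofs of the lower bounds

The auxiliary symbols in this appendix are independent of those in Appendices A and B. The letter $C\ge1$ denotes a sufficiently large universal constant.

### C.1 A convex chain with removable links

For $a\in\mathbb R^{T+1}$, let

$$\operatorname{smax}(a)=\max_p\{\langle p,a\rangle-\tfrac12\|p\|^2\},$$

where $p$ ranges over the probability simplex. This function is convex and nondecreasing, and $\max_la_l-\frac12\le\operatorname{smax}(a)\le\max_la_l$. Its gradient is the projection of $a$ onto the simplex, so it is 1-Lipschitz and has norm at most 1. The partial derivative in $a_t$ vanishes if $a_t\le\max_la_l-1$. We then call coordinate $t$ *inactive*.

Fix integers $T,b\ge1$ and a number $\eta\in(0,1]$, and put

$$\rho=50T^{3/2},\qquad\lambda_0=\frac1{16T^2}.$$

Split $\mathbb R^{Tb}$ into $T$ blocks of size $b$. Let $v_t$ have independent uniform entries $\pm b^{-1/2}$ on block $t$ and zeros elsewhere. These vectors are orthonormal. Write $\xi_t=\langle v_t,x\rangle$ and $\nu(x)=2\sqrt{1+\|x\|^2}-\rho$, and define

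$$h(x)=\operatorname{smax}\big(\nu(x),\ \xi_1-6,\ \xi_2-12,\ \dots,\ \xi_T-6T\big).$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac14]$ and 0 on $[1,\infty)$. Let $\sigma(\xi)=\xi\,(1-\zeta(\xi^2/\eta^2))$. Then $\sigma(\xi)=0$ for $|\xi|\le\eta/2$ and $\sigma(\xi)=\xi$ for $|\xi|\ge\eta$. Let $h_t$ be $h$ with $\xi_t$ replaced by $\sigma(\xi_t)$, and set

$$\phi_t=h-h_t,\qquad \bar h=h-\sum_{t=1}^T\phi_t,$$

$$\chi_t(x)=\zeta\Big((|\xi_t|-1)_+^2+\sum_{s<t}(\xi_s+4)_+^2\Big)\,\zeta\Big(\frac{\|x\|^2}{4\rho^2}\Big).$$

**Lemma 5.**

*(a) The function $h$ is convex. The gradients of $h$ and $\chi_t$ are bounded by $C$ and are $C$-Lipschitz. Also $|\phi_t|\le\eta$, and $\nabla\phi_t$ is bounded by $C$ and is $C/\eta$-Lipschitz.*

*(b) We have $\chi_t=1$ wherever $\phi_t\ne0$. The supports of $\chi_1,\dots,\chi_T$ are at mutual distance at least 1.*

*(c) Suppose $\|x\|>2\rho$, or $|\xi_s|<\eta/2$ for all $s\ge t$. Then, near $x$, we have $\phi_s=0$ for $s>t$. Moreover, replacing $v_t,\dots,v_T$ by zero leaves $\bar h$, all $\chi_s$, and all $\phi_s$ with $s<t$ unchanged near $x$.*

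*(d) Every point within distance 1 of the minimizer of $P_0=h+\frac{\lambda_0}2\|\cdot\|^2$ satisfies $\|x\|\le2\rho$ and $|\xi_T|\ge\frac12$.*

*Proof.* (a) The function $h$ is a nondecreasing convex function of convex functions. The bounds for $h$ and $\phi_t$ follow from the chain rule and orthonormality, together with

$$|\sigma(\xi)-\xi|\le\eta,\qquad \sigma'=O(1),\qquad \sigma''=O(1/\eta).$$

The argument of the first factor of $\chi_t$ is the squared distance to a convex set. Its gradient is 2-Lipschitz and has norm at most 2 on the support of that factor. The second factor has bounded first and second derivatives because $\rho\ge1$.

(b) If $\phi_t\ne0$, then $|\xi_t|<\eta\le1$, and coordinate $t$ is not inactive at some value between $\xi_t$ and $\sigma(\xi_t)$. This forces $\xi_s<-4$ for all $s<t$, since otherwise $1-6t\le(\xi_s-6s)-1$. It also forces $\|x\|<\rho$, since otherwise $\nu(x)\ge\|x\|\ge|\xi_t|$. Hence $\chi_t=1$. For $s<t$, we have $|\xi_s|\le2$ on the support of $\chi_s$ and $\xi_s\le-3$ on the support of $\chi_t$.

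(c) If $\|x\|>2\rho$, then $\bar h=\nu-\frac12$ and $\phi_s=\chi_s=0$ for all $s$, both before and after the replacement.

For the other case, regard $\|x\|,\xi_1,\dots,\xi_T$ as independent variables, and let one $\xi_s$ vary in $(-\eta/2,\eta/2)$.

- For $l>s$, we have $\phi_l=\chi_l=0$, because $\xi_s>-3$.
- For $l\le s$, the function $\chi_l$ does not depend on $\xi_s$.
- For $l<s$, the function $\phi_l$ does not depend on $\xi_s$. Indeed, either $|\xi_l|\ge\eta$ and $\phi_l=0$, or $|\xi_l|<1$ and coordinate $s$ is inactive in both $h$ and $h_l$.
- Since $\sigma(\xi_s)=0$, the function $\bar h=h_s-\sum_{l\ne s}\phi_l$ does not depend on $\xi_s$.

Now move $\xi_t,\dots,\xi_T$ to zero one at a time. The hypotheses are open conditions, so the conclusions hold near $x$.

(d) At $\bar x=-16T\sum_tv_t$ we have $\nu(\bar x)\le2-18T^{3/2}\le-16T$. Thus $P_0(\bar x)\le-16T+8T=-8T$. Everywhere, $P_0\ge\max\{\nu,\ \xi_T-6T\}-\frac12$. So the minimizer has norm at most $\rho/2$ and satisfies $\xi_T\le-\frac32$. ∎

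### C.2 Three hard instances

Each instance has $F\circ G=h$ and $R=\frac{\lambda_0}2\|\cdot\|^2$. By Lemma 5(b), every point has a neighborhood on which $\phi_t$ and $\chi_t$ vanish for all but at most one $t$. We use this to obtain local Lipschitz bounds, which extend globally along segments.

**Outer instance** ($\eta=1$). Draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,n\}$, and set

$$G_j(x)=x,\qquad F_i=\bar h+n\sum_{t:\,i_t=i}\phi_t .$$

Locally, at most one $F_i$ differs from $\bar h$. So Assumption 2 holds with constants

$$(B_F^0,L_F^0,B_G^0,L_G^0)=(C\sqrt n,\ C\sqrt n,\ 1,\ 0).$$

**Inner instance** ($\eta=1$). Draw $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,m\}$, and set

$$F_i(y)=y,\qquad G_j=\bar h+m\sum_{t:\,j_t=j}\phi_t .$$

The constants are $(1,\ 0,\ C\sqrt m,\ C\sqrt m)$.

**Coupled instance** ($\eta\le m^{-1/2}$). Draw independent keys $u_1,\dots,u_T\in\mathbb R^{mb}$ with independent uniform entries $\pm(mb)^{-1/2}$. Split $\mathbb R^{mb}$ into $m$ blocks of size $b$. Let $u_t^{(j)}$ agree with $u_t$ on block $j$ and vanish elsewhere, so that $\|u_t^{(j)}\|=m^{-1/2}$. For all $i$ and $j$, set

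$$G_j(x)=\Big(x,\ m\eta\sum_t\chi_t(x)u_t^{(j)}\Big),\qquad F_i(x,z)=\bar h(x)+\sum_t\phi_t(x)\,\zeta\big(4\|z/\eta-u_t\|^2\big).$$

Wherever $\phi_t(x)\ne0$, we have $G(x)=(x,\eta u_t)$. Hence $F_i\circ G=\bar h+\sum_t\phi_t=h$.

The factor multiplying $\phi_t$ has gradient $O(1/\eta)$ and Hessian $O(1/\eta^2)$. Since $|\phi_t|\le\eta$, the product rule shows that $\nabla F_i$ is $O(1)$ and is $O(1/\eta)$-Lipschitz. The Jacobian of the second part of $G_j$ has norm and Lipschitz constant $O(\eta\sqrt m)$. Thus Assumption 2 holds componentwise, with constants

$$(C,\ C/\eta,\ C,\ C\eta\sqrt m).$$

**Lemma 6.** *For a suitable $b=O(T^3\eta^{-2}\log(2T(q_F+q_G+1)))$, an algorithm with budgets $q_F,q_G$ returns a point within distance 1 of the minimizer with probability at most $3/10$ in each of the following cases:*

- *the outer instance, if $q_F\le nT/20$;*
- *the inner or the coupled instance, if $q_G\le mT/20$.*

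*The probability includes the random choice of the instance.*

*Proof.* Fix the algorithm's random seed. We compare its real run with a simulated run that keeps a counter $t$, initially 1. The simulation answers queries by the formulas of the instance, with $v_t,\dots,v_T$ replaced by zero. This makes $\phi_s\equiv0$ for $s\ge t$ and $\chi_s\equiv0$ for $s>t$. The counter advances as follows.

- In the outer instance, an outer query with index $i_t$ increases the counter by one before it is answered.
- In the inner instance, the same rule applies to an inner query with index $j_t$.
- In the coupled instance, the counter increases by one after every $\lceil m/4\rceil$ inner queries.

The simulation *finishes*, and stops, if the counter reaches $T+1$.

*What the simulation reveals.* While the counter equals $t$, the history does not depend on $v_t,\dots,v_T$. In the coupled instance it does not depend on $u_{t+1},\dots,u_T$ either. An inner query with index $j$ uses only block $j$ of $u_t$, and an outer query does not use $u_t$ at all. Reveal each of these random objects when it is first used. When a query is chosen, fewer than $m/4$ blocks of $u_t$ have been revealed, and all unrevealed signs are independent and uniform.

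*Lucky points.* Consider a query point or the output, and let $t$ be the counter when it is chosen. Call it *lucky* if either of the following holds.

1. Its part $x\in\mathbb R^{Tb}$ satisfies $\|x\|\le2\rho$ and $|\xi_s|\ge\eta/2$ for some $s\ge t$.
2. It is an outer query $(x,z)$ in the coupled instance with $\|z/\eta-u_t\|\le\frac12$.

Outer queries in the inner instance carry no information and are ignored. By Hoeffding's inequality, the first event has conditional probability at most $2T\exp(-b\eta^2/(32\rho^2))$.

For the second event, each coordinate $l$ with $z_lu_{t,l}\le0$ contributes at least $1/(mb)$ to $\|z/\eta-u_t\|^2$. So the event allows at most $mb/4$ such coordinates. There are $k\ge3mb/4$ unrevealed coordinates, and each has this property independently with probability at least $\frac12$. Since $mb/4\le k/3$, Hoeffding's inequality bounds the probability by $e^{-k/18}\le e^{-b/24}$.

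By a union bound over at most $q_F+q_G+1$ points, the stated choice of $b$ makes the probability of any lucky point at most $1/10$.

*Agreement of the runs.* We claim that a query that is not lucky receives its true answer. By Lemma 5(c), the only term that might differ is the one containing $\phi_t$. In the coupled instance, its factor $\zeta(4\|z/\eta-u_t\|^2)$ vanishes near the query. In the outer instance, it appears only if the index is $i_t$. In that case the counter has moved to $t+1$. Then Lemma 5(c) at $t+1$ shows that $\bar h,\phi_1,\dots,\phi_t$ are computed correctly, and Lemma 5(c) at $t$ shows that the later terms vanish. The inner instance is treated in the same way.

Thus, if the simulation has no lucky point and does not finish, the two runs agree. By Lemma 5(d), the output is then farther than 1 from the minimizer.

*Probability of finishing.* The coupled simulation cannot finish, since $q_G<mT/4$. In the outer instance, call $t$ *quick* if the counter reaches $t$ and leaves it within $n/10$ outer queries. Until the counter leaves $t$, the answers do not involve $i_t$. So each $t$ is quick with probability at most $1/10$. Finishing within $nT/20$ outer queries requires at least $T/2$ quick values. By Markov's inequality, this has probability at most $1/5$. The same argument applies to the inner instance, with $m$ in place of $n$.

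The success probability is therefore at most $\frac1{10}+\frac15$. ∎

### C.3 Proof of Theorem 3

*Rescaling.* Take an instance with constants $B_F^0,L_F^0,B_G^0,L_G^0,\lambda_0$ whose condition numbers satisfy $\kappa_F^0\le\kappa_F$ and $\kappa_G^0\le\kappa_G$. With $B^0=B_F^0B_G^0$, put

$$s=\frac{B/\lambda}{B^0/\lambda_0},\qquad a=\frac{s^2\lambda}{\lambda_0},\qquad a'=\frac{sB_G}{B_G^0}.$$

Replace $F_i(y)$ by $aF_i(y/a')$ and $G_j(x)$ by $a'G_j(x/s)$, and use $R=\frac\lambda2\|\cdot\|^2$. The new objective is $a$ times the old one evaluated at $x/s$. Its gradient and Jacobian bounds are $B_F$ and $B_G$, and both condition numbers are unchanged. So it belongs to the class in the theorem. An $\epsilon$-solution corresponds to a point within distance $\epsilon B^0/\lambda_0$ of the original minimizer.

*The terms $n$ and $m$.* In dimension one, take $\lambda_0=1$ and $G_j(x)=x$. Let one uniformly chosen $F_i$ be $\pm ny$ with a uniform sign, and let the others vanish. Both condition numbers are zero, $B^0=n$ componentwise, and the minimizer is $\mp1$. Since $\epsilon n<1$, a successful algorithm identifies the sign. If $q_F\le n/4$, it does so with probability at most $\frac14+\frac34\cdot\frac12<\frac23$. Hence $q_F>n/4$. Taking instead $F_i(y)=y$ and a single nonzero $G_j(x)=\pm mx$ gives $q_G>m/4$.

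*The remaining terms.* Choose the parameters of the three instances as follows.

- In the outer instance, take $T=\lfloor(\kappa_F/(16C\sqrt n))^{1/2}\rfloor$. Then $B^0/\lambda_0=\kappa_F^0=16C\sqrt n\,T^2\le\kappa_F$ and $\kappa_G^0=0$.
- In the inner instance, take $T=\lfloor(\kappa_G/(16C\sqrt m))^{1/2}\rfloor$. Then $B^0/\lambda_0=\kappa_G^0\le\kappa_G$ and $\kappa_F^0=0$.
- In the coupled instance, take $\eta=\tau/\ell_F\le m^{-1/2}$ and $T=\lfloor(\tau/(16C^3\lambda))^{1/2}\rfloor$. Then

$$\frac{B^0}{\lambda_0}\le\kappa_F^0=\frac{16C^3T^2}\eta\le\kappa_F,\qquad \kappa_G^0=16C^2\eta\sqrt m\,T^2\le\frac{\tau^2\sqrt m}{\ell_F\lambda}\le\kappa_G .$$

In each case $\epsilon B^0/\lambda_0\le1$. If $T\ge1$, Lemma 6 gives $q_F\ge nT/20$ in the first case and $q_G\ge mT/20$ in the other two. These inequalities are trivial if $T=0$.

Combining them with $q_F>n/4$ and $q_G>m/4$ gives $q_F\ge n(T+1)/40$ and $q_G\ge m(T+1)/40$, respectively. The three cases therefore give

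$$q_F=\Omega(\mathcal Q_F),\qquad q_G=\Omega(\mathcal Q_G),\qquad q_G=\Omega\big(m+m\sqrt{\tau/\lambda}\big)=\Omega(m+\Gamma).$$

The last bound uses only the linear and coupled instances. These satisfy Assumption 2 componentwise, and every $F_i\circ G$ in them is convex. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 3. For the upper bounds, run Algorithm 3 with $\delta=1/9$, and stop it if either query count would exceed nine times its bound in Theorem 2. By Markov's inequality, it succeeds with probability at least $1-\frac39=\frac23$. ∎
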